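# Model Form Identification without Sparsity in High-Dimensional Functional Linear Regressions

Claude

*Autonomous unpublished manuscript*

## Abstract

Model form identification sorts the $p$ functional predictors of a linear regression into null, simple (parametric) and complex (nonparametric) effects. Existing guarantees require few nonzero effects and weakly dependent predictors. We show that neither requirement is needed for Gaussian predictors with an unknown separable covariance. For fully observed curves, a filter computed from the predictors reduces each effect to a regression on one curve. This holds for every $p$, every nonsingular correlation between predictors, and arbitrary remaining effects. Forms are then identified in polynomial time, at signal strengths that are minimax optimal even when the covariance is known. For $n$ subjects and curves on $N$ grid points there is a sharp transition at $p=nN$. Below it the optimal rates persist, and the asymptotic effective sample size is $n-(p-1)/N$. Above it, a procedure with vanishing false-positive probability cannot detect any effect, however strong. The rates also hold for nonseparable designs whose cross-predictor dependence varies smoothly with frequency.

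## 1. Introduction

Regression of a scalar response on random curves is a basic tool of functional data analysis (Cai and Yuan, 2012). Multichannel recordings supply many curves per subject, which leads to the model
$$Y_i=\sum_{j=1}^p\langle X_{ij},\beta_j\rangle+\varepsilon_i,\qquad i=1,\dots,n. \tag{1}$$
We call $j$ a channel. Guo, Li and Du (2026) posed the problem of *model form identification*. Given a finite-dimensional space $\mathbb H_{0j}$, one must decide whether $\beta_j$ is zero (null), a nonzero element of $\mathbb H_{0j}$ (simple), or outside $\mathbb H_{0j}$ (complex).

The theory of (1) rests on sparsity. Fan, James and Radchenko (2015) and Guo, Li and Hsing (2023) select a few active channels by penalization. Xue and Yao (2021) test coefficients in sparse models. Guo, Li and Du (2026) assume irrepresentable conditions, and their ultra-high-dimensional regime has fewer than $n^{1/4}$ nonzero effects. Their two motivating examples suggest that more is needed.

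**Example 1 (Energy use).** Temperature and humidity curves from one house are strongly related, and there is no reason for most of their effects to vanish.

**Example 2 (EEG).** In their analysis of reaction times, 33 of 42 strongly correlated electrodes are selected. The authors note that their theory does not fully cover this case.

Can the form of an effect be identified when all other channels may be active and arbitrarily correlated? Known results are discouraging. With two Gaussian curves and unrestricted covariance, no test of $\beta_1=0$ has power above its size (Lundborg, Shah and Peters, 2022). With scalar predictors, dense coefficients and unknown covariance, the parametric rate is lost once $p/n$ has a limit above one (Lu, 2026). Inference at the usual rates in dense models with $p>n$ has relied on a known design law (Candès et al., 2018) or a sparse precision matrix (Bradic, Fan and Zhu, 2022).

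We give a sharp answer for separable covariances. This is the class in which Guo, Li and Du check their conditions and run their simulations. It is also a standard model for EEG noise (de Munck et al., 2002). Our **main contributions** are as follows.

1. For fully observed curves we identify each form at the minimax rate, with no condition on the other effects or on the conditioning of either covariance factor (Theorems 1–3).
2. On $N$ grid points we locate the limit of identification at $p=nN$ and find the exact efficiency below it (Theorems 4 and 5). Each additional channel costs $1/N$ of an observation, whereas least squares spends $N$ observations on it.
3. We extend the rates to a class of nonseparable covariances (Theorem 6).

Several ingredients have precedents. Time points are known to act as replicates for estimating a Kronecker factor (Zhou, 2014), and Franks et al. (2021) prove bounds for this that are free of condition numbers. Our whitening is a variant of the flip-flop iteration (Dutilleul, 1999). Regression on nodewise residuals follows Zhang and Zhang (2014), and the use of fine-scale variation against confounding is familiar in spatial statistics (Paciorek, 2010). An operator-norm bound for the channel covariance would control the confounding bias only at order $\sqrt{p/(nN)}$. We show that for $N\le p$ it has order $1/\sqrt{nN}$, which allows us to reach the transition.

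Section 2 gives the procedure, Section 3 the theory and Section 4 the computation. Section 5 discusses limitations. An example and all proofs are in the Appendix.

## 2. Methodology

The curves lie in a Hilbert space $\mathbb L$ of dimension $N$. For fully observed curves, $\mathbb L=L_2[0,1]$ and $N=\infty$. On a grid, $\mathbb L=\mathbb R^N$ and the inner products in (1) are Riemann sums. All variables are centered, $p\ge2$, and $\dim\mathbb H_{0j}=M_0\ge1$. Let $\mathscr K_j$ be the kernel operator used to measure the smoothness of departures from $\mathbb H_{0j}$.

Separability means that $\mathbb E(X_{ij}\otimes X_{ik})=R_{jk}\mathscr C$ for a matrix $R$ and an operator $\mathscr C$. Put
$$\omega_j=1/(R^{-1})_{jj},\qquad \xi_{ij}=\omega_j\sum_k(R^{-1})_{jk}X_{ik}.$$
The curve $\xi_{ij}$ has covariance $\omega_j\mathscr C$ and is uncorrelated with all other channels. The regression of $Y_i$ on this one curve therefore has coefficient $\beta_j$. Step-One estimates $\xi_{ij}$, and Step-Two tests its coefficient.

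Split the subjects into sets $I_1,I_2,I_3,I_4$ of sizes $n_0,n_0,n_1,n_2$.

### 2.1 Step-One (Channel Separation)

Let $D=\min(N,p)$ and fix orthonormal $e_1,\dots,e_D\in\mathbb L$. Let $\mathbf X_i$ be the $p\times D$ matrix with entries $\langle X_{ij},e_l\rangle$.

Define integers $1=d_0<\dots<d_S=D$ by $d_{s-1}=\lceil d_s/200\rceil$. If $S-s$ is even, let $A_{is}$, $i\in I_1$, be the upper-left $d_{s-1}\times d_s$ block of $\mathbf X_i$. If $S-s$ is odd, let $A_{is}$, $i\in I_2$, be that block of $\mathbf X_i^\top$. Set
$$W_0=1,\qquad W_s=\Big(\sum_iA_{is}^\top W_{s-1}A_{is}\Big)^{-1},\qquad W=W_S. \tag{2}$$
Thus a few whitened channels are used to whiten more time coordinates, which in turn whiten more channels. Next compute
$$\widehat R=\sum_{i\in I_3}\mathbf X_iW\mathbf X_i^\top,\qquad 
\widehat\xi_{ij}=\sum_k\frac{(\widehat R^{-1})_{jk}}{(\widehat R^{-1})_{jj}}X_{ik},\quad i\in I_4. \tag{3}$$
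If an inverse does not exist, put $\widehat\xi_{ij}=X_{ij}$.

### 2.2 Step-Two (Model Form Identification)

Let $\mathbf Y=(Y_i)_{i\in I_4}$. For a finite-dimensional $\mathbb A\subset\mathbb L$, let $H_{\mathbb A}$ be the projection of $\mathbb R^{n_2}$ onto the vectors $(\langle\widehat\xi_{ij},g\rangle)_{i\in I_4}$, $g\in\mathbb A$. For $\mathbb A\subset\mathbb B$ and $\nu=\dim\mathbb B-\dim\mathbb A$, define
$$T_j(\mathbb A,\mathbb B)=\frac{\|(H_{\mathbb B}-H_{\mathbb A})\mathbf Y\|^2-\nu\widehat\sigma^2}{\|\mathbf Y\|^2/n_2},\qquad
\widehat\sigma^2=\frac{\|(I-H_{\mathbb B})\mathbf Y\|^2}{n_2-\dim\mathbb B}.$$
Given a confidence parameter $t\ge1$, call the statistic *significant* if it exceeds $A_0(\sqrt{\nu t}+t)$, where $A_0$ is a sufficiently large constant.

For a smoothness index $r>1/2$, put
$$m_*=(n^2/t)^{1/(4r+1)},\qquad m=\lceil\max(m_*,100t)\rceil .$$
Let $\mathbb B_j$ be spanned by $\mathbb H_{0j}$ and the functions $\mathscr K_jX_{ij}$ for $m$ subjects in $I_1$. Label channel $j$ as

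- *complex* if $T_j(\mathbb H_{0j},\mathbb B_j)$ is significant;
- *simple* if it is not, but $T_j(\{0\},\mathbb H_{0j})$ is;
- *null* otherwise.

**Remark 1 (Efficient version).** The following choices avoid losing a constant factor. Suppose that $n,p,N\to\infty$, allowing $N=\infty$, that $p/(nN)\to\gamma<1$, and that $\dim\mathbb B$ is fixed. Take $n_0=\lfloor n^{2/3}\rfloor$.

If $\gamma=0$, take $n_1=o(n)$ with $n_1D/(n+p)\to\infty$.

If $\gamma>0$, then eventually $D=N$. Continue (2) for two more stages, each on $n_0$ fresh subjects. The first goes to $\lfloor n_0N/200\rfloor$ channels, and the second returns to all $N$ time coordinates. Call the result $\widehat C^{-1}$. With $\Phi$ a basis matrix of $\mathbb B$, use
$$W=\widehat C^{-1}-\Phi(\Phi^\top\widehat C\Phi)^{-1}\Phi^\top \tag{4}$$
in (3), and let $I_3=I_4$ consist of all remaining subjects. The filter and the test then share subjects but use nearly uncorrelated time coordinates.

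## 3. Theory

### 3.1 Notation and Preliminaries

Write $V=\operatorname{Var}(Y_i)$ and $\|g\|_{\mathscr C}^2=\langle g,\mathscr Cg\rangle$. Let $\Delta_j^2(\mathbb A)$ be the fall in the explained fraction of $V$ when $X_{ij}$ is replaced by its scores on $\mathbb A$ and all other channels are kept. Under separability,
$$\Delta_j^2(\mathbb A)=\frac{\omega_j}{V}\min_{g\in\mathbb A}\|\beta_j-g\|_{\mathscr C}^2 .$$
The total strength of channel $j$ is $\Delta_j=\Delta_j(\{0\})$. Its departure from the simple form is $\bar\Delta_j=\Delta_j(\mathbb H_{0j})$.

**Condition 1.** The predictors are iid centered Gaussian with $\mathbb E(X_{ij}\otimes X_{ik})=R_{jk}\mathscr C$, where $R$ is positive definite and $\mathscr C$ is injective. The errors are iid $N(0,\sigma^2)$, $\sigma>0$, and independent of the predictors.

**Condition 2.** $p-1\le\gamma_0nN$ for a constant $\gamma_0\in[1/2,1)$.

**Condition 3 (for channel $j$).** We have $\beta_j-\mathscr K_j^{1/2}f_j\in\mathbb H_{0j}$ for some $f_j$. The eigenvalues $\mu_{j1}\ge\mu_{j2}\ge\cdots$ of $\mathscr K_j^{1/2}\mathscr C\mathscr K_j^{1/2}$ satisfy $\omega_j\|f_j\|^2\mu_{jl}/V\le Ll^{-2r}$.

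**Remark 2.** (i) $R$, $\mathscr C$ and $\sigma$ are unknown. (ii) Condition 2 is vacuous for fully observed curves. (iii) If $R$ is a correlation matrix and $\sigma$ is bounded below, Condition 3 follows from the usual bounds on the RKHS norm and the eigenvalues. The operators need not commute.

Positive constants $c,C$ may change from line to line. They depend only on $M_0$, $A_0$ and the constants in the hypotheses. In particular, they do not depend on $n,p,N,R$ or the other channels' coefficients.

### 3.2 Identification without Sparsity

**Theorem 1 (Reduction to one curve).** Assume Condition 1 and $p-1\le\gamma_1n_1D$ for a constant $\gamma_1<1$. Conditionally on the data in $I_1\cup I_2\cup I_3$, the pairs $(\widehat\xi_{ij},Y_i)$, $i\in I_4$, are iid from a Gaussian functional linear model
$$Y_i=\big\langle\widehat\xi_{ij},(\beta_j+\eta_j)/\tau_j\big\rangle+\varepsilon_{ij},\qquad \operatorname{Cov}(\widehat\xi_{ij})=\tau_j\omega_j\mathscr C,$$
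with $\varepsilon_{ij}$ independent of $\widehat\xi_{ij}$. For $t\ge1$, with probability at least $1-4e^{-t}-Ce^{-cn_0}-Ce^{-cn_1D}$,
$$1\le\tau_j\le1+C\frac{p+t}{n_1D},\qquad \frac{\omega_j}{V}\|\eta_j\|_{\mathscr C}^2\le\frac{Ct}{n_1D}.$$

The scalar $\tau_j$ does not change the form of the coefficient. The contamination $\eta_j$ is negligible at the parametric scale when $n_1\asymp n$ and $D\to\infty$.

Define
$$\rho^2=\frac tn,\qquad \bar\rho^2=\frac tn+\min\Big\{\Big(\frac{\sqrt t}{n}\Big)^{4r/(4r+1)},\frac{\sqrt{Nt}}{n}\Big\}.$$
Equivalently, $n\bar\rho^2=t+\sqrt{t\min(m_*,N)}$.

**Theorem 2 (Form identification).** Assume Conditions 1 and 2. Take $n_0=n_2=\lfloor(1-\sqrt{\gamma_0})n/3\rfloor$ and $1\le t\le cn$. For each $j$, the following hold with probability at least $1-Ce^{-t}$.

(i) A null effect is labelled null, and a simple effect is not labelled complex.

(ii) If $\Delta_j^2-\bar\Delta_j^2\ge C\rho^2$, the label is not null. In particular, a simple effect with $\Delta_j^2\ge C\rho^2$ is labelled simple.

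(iii) If Condition 3 holds for channel $j$ and $\bar\Delta_j^2\ge C\bar\rho^2$, the label is complex.

With $t=2\log p\le cn$, these conclusions hold for all channels at once with probability at least $1-C/p$. Every effect above its threshold is then labelled correctly, whatever the other effects are.

**Theorem 3 (Optimality).** Fix any $R$ and $\mathscr C$ as in Condition 1, and suppose they are known. Let $N>2M_0$, $1\le t\le n$, and $\mu_{jl}\asymp l^{-2r}$ for $l\le N-M_0$. Let $\mathbb P_0$ be the model with all effects null and $\sigma=1$.

A test of size at most $e^{-t}$ under $\mathbb P_0$ has power at most $\sqrt2e^{-t/4}$ at some model with $\beta_j$ simple and $\Delta_j^2\ge c\rho^2$. The same is true at some model satisfying Condition 3 with $\bar\Delta_j^2\ge c\bar\rho^2$.

If $R=I$, $t=\log p$, and the eigenvalue assumption holds for every channel, then in either case a mixture of such models, each with one active channel, lies within $p^{-1/4}$ of $\mathbb P_0$ in total variation.

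**Remark 3.** (i) The exponent $4r/(4r+1)$ is the testing exponent for one curve (Hilgert, Mas and Verzelen, 2013). It also governs selection in additive white noise models (Butucea and Stepanova, 2017). Unknown dependence and dense nuisance effects do not worsen it.

(ii) Signals are measured relative to $V$. Given pilot estimates from separate subjects, one may test channel $j$ with the response $Y_i-\sum_{k\ne j}\langle X_{ik},\widetilde\beta_k\rangle$. This leaves $\beta_j$ unchanged and replaces $V$ by the variance of the new response.

### 3.3 The Transition at $p=nN$

**Theorem 4 (Impossibility).** Let $p\ge nN+2$ and $\beta^*\in\mathbb L$. Suppose a test $\varphi$ has level $\alpha$ over the models that satisfy Condition 1 and $\beta_j=\beta^*$. Then at *every* model $\mathbb P$ satisfying Condition 1,
$$\mathbb E_{\mathbb P}\varphi\le\alpha+\Big[\alpha\Big\{\Big(\frac{p}{p-nN-1}\Big)^{1/2}-1\Big\}\Big]^{1/2}.$$
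This remains true if $\mathscr C$ and $\sigma$ are known.

Suppose that $\liminf p/(nN)>1$ and that a procedure satisfies Theorem 2(i) with uniformly vanishing error probability. Taking $\beta^*=0$ shows that it labels channel $j$ null with probability tending to one, however strong the effect is. Condition 2 is therefore sharp.

**Theorem 5 (Effective sample size).** Assume Condition 1 and the regime of Remark 1. Let $\mathbb A\subset\mathbb B$ be nonrandom spaces of fixed dimensions, with $\nu\ge1$.

(i) Along any sequence of models with $\Delta_j\to0$ and $n\{\Delta_j^2(\mathbb A)-\Delta_j^2(\mathbb B)\}\to\lambda<\infty$, the efficient version satisfies
$$T_j(\mathbb A,\mathbb B)+\nu\ \Rightarrow\ \chi^2_\nu\big((1-\gamma)\lambda\big).$$

(ii) Let $\varphi_n$ have asymptotic level $\alpha$ uniformly over the models with $\beta_j=0$. Then, for $\lambda>0$,
$$\limsup_n\ \inf\ \mathbb E\varphi_n\le\Pr\big\{\chi^2_\nu((1-\gamma)\lambda)>\chi^2_{\nu,1-\alpha}\big\}.$$
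The infimum is over models with $\beta_j\in\mathbb B$ and $n\Delta_j^2=n\Delta_j^2(\mathbb A)=\lambda$.

The same test applied to the true curves $\xi_{ij}$ has noncentrality $\lambda$. Ignorance of $R$ thus reduces the sample size from $n$ to $(1-\gamma)n\sim n-(p-1)/N$, and no test can avoid this loss.

### 3.4 Beyond Separability

Partial separability (Zapata, Oh and Petersen, 2022) allows a different channel covariance at each frequency. Some link between frequencies is necessary. Indeed, the proof of Theorem 4 applies to one score with the others held fixed. It shows that an effect on that score is undetectable in the unrestricted class when $p/n\to\infty$. Smooth variation is a sufficient link.

Let $P_0(l)=1$ and $P_u(l)=\sqrt2\cos\{\pi u(l-\tfrac12)/N\}$ for $u\ge1$.

**Condition 4.** We have $N<\infty$, and the errors are as in Condition 1. For a known orthonormal basis $(e_l)$, the vectors $x_{il}=(\langle X_{ik},e_l\rangle)_{k\le p}$ are independent $N(0,a_lR_l)$. Here $a_l>0$ and $R\preceq R_l\preceq\kappa R$ for some positive definite $R$. Also $\mathbb H_{0j}=\operatorname{span}(e_1,\dots,e_{M_0})$. Let $\theta_l$ be the coefficient in the regression of $x_{ilj}$ on $x_{il,-j}$. For a known $J\le N$, there are vectors $\vartheta_u$ with
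$$\max_l\Big\|R_{-j,-j}^{1/2}\Big(\theta_l-\sum_{u<J}P_u(l)\vartheta_u\Big)\Big\|^2\le\frac{\omega_j}{nJ}.$$

Modify Step-One as follows. Divide each $x_{il}$ by the root mean square of $x_{i'l1}$ over $i'\in I_1$. Regress $x_{ilj}$ on the variables $P_u(l)x_{ilk}$, $u<J$, $k\ne j$, by least squares over $i\in I_3$ and $l\le N$. The prediction residuals on $I_4$ are the scores of $\widehat\xi_{ij}$. Use $n_0=n_2=\lfloor n/4\rfloor$ and $\mathbb B_j=\operatorname{span}\{e_l:l\le M_0+m\}$.

**Theorem 6.** Assume Condition 4, $J^2p\le cnN$, $t\ge1$ and $t+\log N\le cn$. Then the conclusions of Theorem 2 hold, with Condition 3 replaced by $\Delta_j^2(\mathbb B_j)\le Lm^{-2r}$.

If the normalized cosine coefficients of $\theta_l$ decay geometrically, then $J=O(\log n)$ suffices. Identification without sparsity is then possible for $p\le cnN/\log^2n$.

## 4. Algorithm

The procedure of Theorem 2 has three stages.

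1. Compute $W$ by the $O(\log D)$ updates in (2).
2. Form $\widehat R$ and invert it once. This gives the filters for all channels.
3. For each channel, compute the two statistics from regressions on at most $M_0+m$ scores.

The first two stages take $O(np^2D+p^3)$ arithmetic operations. Given the scores, the third takes $O\{pn(M_0+m)^2\}$.

## 5. Discussion

Under separability, the dimension of the curves supplies the information needed to remove confounding between channels. Sparsity is unnecessary for form identification when $p/(nN)$ stays below one. Further assumptions are unavoidable when it stays above one.

Our results rely on Gaussianity and a structured covariance. They do not contain the theorem of Guo, Li and Du (2026), which allows other covariances in sparse models. The hard null models in Theorem 4 are nearly singular, so a bound on the condition number may allow slower rates above the transition. Measurement error is not treated. The constants have not been optimized, and we report no numerical experiments.

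## Appendix

### A. An Illustrative Example

Let $R_{jk}=\varrho^{|j-k|}$. Guo, Li and Du (2026) check their dependence conditions for $\varrho<1/3$. Here $\omega_j\ge(1-\varrho^2)/(1+\varrho^2)$. For every fixed $|\varrho|<1$ and $V\asymp1$, our signal strengths are therefore equivalent to prediction norms.

Their ultra-high-dimensional regime has $q\asymp n^\varsigma$ active channels and allows $\log p\asymp n^{1-2\varsigma}$, with $0<\varsigma<1/4$. It requires squared signals of order $n^{-\varsigma}$ and squared departures of order $n^{\varsigma-1/2}$.

Suppose Condition 3 holds for the active channels. With $t=2\log p$ we have $m_*=O(t)$. Theorem 2 then recovers the active set at squared signals of order $n^{-2\varsigma}$. Now repeat the test for a complex effect on the selected channels with $t=2\log n$. A union bound over the true active set shows that the forms are recovered at squared departures of order $(\sqrt{\log n}/n)^{4r/(4r+1)}=o(n^{-2/3})$.

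### B. Technical Proofs

We use two standard inequalities. Let $A$ be Hilbert–Schmidt and let $G$ be a standard Gaussian matrix with $d$ columns. Gordon's (1985) comparison and Gaussian concentration give, with probability at least $1-2e^{-t}$,
$$\sup_{\|v\|=1}\big|\|AGv\|-\|A\|_{\rm HS}\big|\le\|A\|(\sqrt d+1+\sqrt{2t}). \tag{5}$$
With the same probability (Birgé, 2001),
$$|\chi^2_\nu(\lambda)-\nu-\lambda|\le2\sqrt{(\nu+2\lambda)t}+2t. \tag{6}$$

#### B.1. Proof of Theorem 1

**Part 1: whitening.** Write $\mathbf X_i=FZ_iF_*^\top$, where $Z_i$ is standard Gaussian and $F,F_*$ are the lower-triangular Cholesky factors of the two covariance matrices. We claim that $F_*^\top WF_*$ has condition number at most 4, with probability at least $1-Ce^{-cn_0}$.

By triangularity, $A_{is}=F_{s-1}Z_{is}F_s^\top$. Here $Z_{is}$ is the corresponding block of $Z_i$ or $Z_i^\top$, and $F_s$ is the leading $d_s\times d_s$ block of the appropriate factor. Hence
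$$\widetilde W_s:=F_s^\top W_sF_s=\Big(\sum_iZ_{is}^\top\widetilde W_{s-1}Z_{is}\Big)^{-1}.$$
Suppose that $\widetilde W_{s-1}$ has condition number at most 4, and rescale it to have trace $d_{s-1}$. Put $K=n_0d_{s-1}$ and $A=I_{n_0}\otimes\widetilde W_{s-1}^{1/2}$. Then $\|A\|\le2$ and $\|A\|_{\rm HS}^2=K$. Stack the $Z_{is}$ into a $K\times d_s$ matrix $G$, so that $\widetilde W_s^{-1}$ is proportional to $G^\top A^2G$.

The matrix $A$ depends on $G$ only through the first $d_{s-3}$ rows of each $Z_{is}$, and not at all if $s\le2$. Replace those rows by independent copies to obtain $G'$, which is independent of $A$. We have $d_{s-3}\le d_{s-2}-1<d_{s-1}/200$. Thus $G-G'$ has at most $K/200$ nonzero rows, with iid $N(0,2)$ entries.

Apply (5) to $AG'$ and to $G-G'$, with $t=K/200^2$. Since $d_s\le200d_{s-1}$, we have $(\sqrt{d_s}+1+\sqrt{2t})/\sqrt K\le0.01$ once $n_0$ exceeds a universal constant. Therefore
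$$\sup_{\|v\|=1}\Big|\frac{\|AGv\|}{\sqrt K}-1\Big|\le0.02+2\sqrt2\,(200^{-1/2}+0.01)<\frac13 .$$
So $\widetilde W_s$ has condition number at most 4. The failure probabilities sum to at most $\sum_s4\exp(-n_0d_{s-1}/200^2)\le Ce^{-cn_0}$. Small $n_0$ is covered by enlarging $C$.

**Part 2: the filtered model.** Drop the subject index. Put $\zeta_0=\xi_j/\sqrt{\omega_j}$ and $(\zeta_1,\dots,\zeta_{p-1})^\top=R_{-j,-j}^{-1/2}X_{-j}$. These curves are iid $N(0,\mathscr C)$, and
$$\frac{Y}{\sqrt V}=\sum_{k=0}^{p-1}\langle\zeta_k,b_k\rangle+\frac{\varepsilon}{\sqrt V},\qquad b_0=\sqrt{\frac{\omega_j}{V}}\,\beta_j,\qquad\sum_k\|b_k\|_{\mathscr C}^2\le1 .$$
The coefficient of $X_j$ in (3) is one. Hence $\widehat\xi_j=\sqrt{\omega_j}(\zeta_0-\sum_{k\ge1}\delta_k\zeta_k)$ for a vector $\delta$ determined by the first three sets of subjects. Gaussian regression gives the stated model, with
$$\tau_j=1+\|\delta\|^2,\qquad\eta_j=-\sqrt{V/\omega_j}\sum_{k\ge1}\delta_kb_k .$$

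**Part 3: the size of $\delta$.** The weights in (3) minimize $w^\top\widehat Rw$ subject to $w_j=1$. So $\delta$ is a weighted least squares coefficient. Stack the whitened coordinates of $\zeta_0$ over $I_3$ into a vector $z_0$, and those of the other $\zeta_k$ into an $n_1D\times(p-1)$ matrix $Z$. These are independent standard Gaussian arrays. With $\mathbf W=I_{n_1}\otimes F_*^\top WF_*$,
$$\delta=(Z^\top\mathbf WZ)^{-1}Z^\top\mathbf Wz_0 .$$
Given $Z$ and $\mathbf W$, this vector is $N(0,\Omega)$, where
$$(Z^\top Z)^{-1}\preceq\Omega\preceq\operatorname{cond}(\mathbf W)(Z^\top Z)^{-1}. \tag{7}$$
The lower bound is the Gauss–Markov theorem. The upper bound follows from $\mathbf W^2\preceq\|\mathbf W\|\mathbf W$.

Since $p-1\le\gamma_1n_1D$, inequality (5) gives $Z^\top Z\succeq cn_1D\,I$ except with probability $Ce^{-cn_1D}$. With Part 1, this yields $\|\Omega\|\le C/(n_1D)$.

The map $\delta\mapsto\sum_k\delta_k\mathscr C^{1/2}b_k$ has Hilbert–Schmidt norm at most one, however many $b_k$ are nonzero. Two applications of (5) with $d=1$ give
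$$\|\delta\|^2\le C\|\Omega\|(p+t),\qquad\Big\|\sum_{k\ge1}\delta_kb_k\Big\|_{\mathscr C}^2\le C\|\Omega\|t,$$
with probability at least $1-4e^{-t}$. ∎

#### B.2. Proof of Theorem 2

We have $n_1\ge\sqrt{\gamma_0}\,n$, so Theorem 1 applies with $\gamma_1=\sqrt{\gamma_0}$. For small $c$, the assumption $1\le t\le cn$ also gives $M_0+m\le n_2/2$. Each bound below holds outside an event of probability $Ce^{-t}$.

**Part 1: the statistic.** Condition on the first three sets of subjects. Put $\psi^2=\Delta_j^2(\mathbb A)-\Delta_j^2(\mathbb B)$. Let $\widetilde\psi^2$ be the extra fraction of $V$ explained by the scores of $\widehat\xi_j$ on $\mathbb B$, beyond those on $\mathbb A$. If $\Pi$ is the $\mathscr C$-orthogonal projection onto $\mathbb B\ominus\mathbb A$, then
$$\psi^2=\frac{\omega_j}{V}\|\Pi\beta_j\|_{\mathscr C}^2,\qquad\widetilde\psi^2=\frac{\omega_j}{V\tau_j}\|\Pi(\beta_j+\eta_j)\|_{\mathscr C}^2 .$$
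Theorem 1 gives
$$c\psi^2-Ct/n\le\widetilde\psi^2\le2\psi^2+Ct/n. \tag{8}$$

Let $s^2\le V$ be the residual variance of $Y$ given the scores on $\mathbb B$. Given these scores, $\|(H_{\mathbb B}-H_{\mathbb A})\mathbf Y\|^2$ has law $s^2\chi^2_\nu(\Lambda/s^2)$, where $\Lambda\sim V\widetilde\psi^2\chi^2_{n_2-\dim\mathbb A}$. By (6), it differs from $\nu s^2+\Lambda$ by at most $\Lambda/2+CV(\sqrt{\nu t}+t)$.

Inequality (6) also gives $\Lambda\asymp nV\widetilde\psi^2$, $\|\mathbf Y\|^2/n_2\asymp V$, and $\nu|\widehat\sigma^2-s^2|\le CV\nu\sqrt{t/n}\le CV\sqrt{\nu t}$. With (8), we obtain
$$cn\psi^2-C(\sqrt{\nu t}+t)\le T_j(\mathbb A,\mathbb B)\le Cn\psi^2+C(\sqrt{\nu t}+t). \tag{9}$$
This proves (i) for large $A_0$, and then (ii).

**Part 2: approximation.** We show that $\Delta_j^2(\mathbb B_j)\le C\bar\rho^2$. If $m\ge N$, then $\beta_j\in\mathbb B_j$ almost surely. Otherwise we use the randomized range argument of Halko, Martinsson and Tropp (2011).

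Let $g$ be the component of $f_j$ orthogonal to the $m$ curves $\mathscr K_j^{1/2}X_{ij}$. Then $\beta_j-\mathscr K_j^{1/2}g\in\mathbb B_j$. Split $\mathscr K_j^{1/2}\mathscr C\mathscr K_j^{1/2}=\mathscr T_1+\mathscr T_2$ after its first $h=\lfloor m/4\rfloor$ eigenvalues. In its eigenbasis, orthogonality reads
$$G_1\mathscr T_1^{1/2}g=-G_2\mathscr T_2^{1/2}g,$$
where $G_1,G_2$ are standard Gaussian arrays with $m$ rows and $G_1$ has $h$ columns. By (5) and $m\ge100t$,
$$s_{\min}(G_1)\ge\frac{\sqrt m}4,\qquad\|G_2\mathscr T_2^{1/2}\|\le\Big(\sum_{l>h}\mu_{jl}\Big)^{1/2}+2\sqrt{m\mu_{j,h+1}} .$$
Consequently,
$$\|\mathscr K_j^{1/2}g\|_{\mathscr C}^2\le C\Big(\mu_{j,h+1}+\frac1m\sum_{l>h}\mu_{jl}\Big)\|f_j\|^2 .$$
Condition 3 gives $\Delta_j^2(\mathbb B_j)\le Cm^{-2r}\le C\bar\rho^2$.

Finally, $\nu\le\min(m,N)$ implies $\sqrt{\nu t}+t\le Cn\bar\rho^2$. Part (iii) follows from (9). ∎

#### B.3. Proof of Theorem 3

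We use the standard second-moment method for testing lower bounds. Consider the models $Y=\langle\zeta_0,b\rangle+\varepsilon$ with $\|b\|_{\mathscr C}^2=a^2\le1/2$ and $\sigma^2=1-a^2$. They have $V=1$, $\beta_j=b/\sqrt{\omega_j}$ and $\Delta_j=a$. A Gaussian integral shows that their likelihood ratios to $\mathbb P_0$ satisfy
$$\mathbb E_0\mathcal L_b\mathcal L_{b'}=(1-\langle b,\mathscr Cb'\rangle)^{-n}\le\exp\big(2n|\langle b,\mathscr Cb'\rangle|\big).$$
Give $b$ independent uniform coordinates $\pm a/\sqrt d$ on $d$ functions that are $\mathscr C$-orthonormal. The mixture likelihood ratio then satisfies
$$\mathbb E_0\mathcal L^2\le\min\{e^{2na^2},\,2e^{2n^2a^4/d}\}.$$
This is at most $2e^{t/2}$ when $na^2\le\max(t,\sqrt{dt})/4$. By Cauchy–Schwarz, the average power is at most $\sqrt2e^{-t/4}$.

For a simple effect, take $d=1$, $b\in\mathbb H_{0j}$ and $a^2=t/(4n)$.

For a complex effect, apply $\mathscr K_j^{1/2}$ to the span of the first $d+M_0$ eigenfunctions of $\mathscr K_j^{1/2}\mathscr C\mathscr K_j^{1/2}$. The image contains a $d$-dimensional space that is $\mathscr C$-orthogonal to $\mathbb H_{0j}$. Draw $b$ from that space. Then $\bar\Delta_j=a$, and Condition 3 holds if $a^2\le cd^{-2r}$. Both of the following choices are therefore admissible:
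$$d=1,\ \ a^2=ct/n;\qquad d=\lfloor\min(m_*,N-2M_0)\rfloor,\ \ a^2=c\sqrt{dt}/n .$$
The larger value of $a^2$ is at least $c\bar\rho^2$.

If $R=I$, the mixture likelihood ratios for different channels are independent under $\mathbb P_0$ given the responses, and each has conditional mean one. Their average has second moment at most $1+2e^{t/2}/p$. With $t=\log p$, this gives the total variation bound. ∎

#### B.4. Proof of Theorem 4

We hide a near-linear relation among the channels. A related impossibility for unrestricted scalar designs appears in Kong and Valiant (2018).

Let $\mathbb P$ have parameters $(R,\mathscr C,\beta,\sigma)$. Draw $v$ uniformly from the unit sphere of $\mathbb R^p$ and put $u=R^{-1/2}v$. Almost surely $u_j\ne0$. For $0<s<1$, define
$$R_{v,s}=R^{1/2}\{I-(1-s^2)vv^\top\}R^{1/2},\qquad\beta_k^v=\beta_k-\frac{u_k}{u_j}(\beta_j-\beta^*).$$
This model satisfies Condition 1 and has $\beta^v_j=\beta^*$.

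Under it, $\sum_ku_kX_k$ has covariance $s^2\mathscr C$. Replacing $\beta^v$ by $\beta$ while keeping this design therefore gives a Kullback–Leibler divergence of
$$ns^2\|\beta_j-\beta^*\|_{\mathscr C}^2/(2\sigma^2u_j^2),$$
which tends to zero with $s$. Let $\mathbb Q_s$ be the mixture over $v$ of the models $(R_{v,s},\mathscr C,\beta,\sigma)$. Pinsker's inequality and dominated convergence give $\limsup_{s\to0}\mathbb E_{\mathbb Q_s}\varphi\le\alpha$.

The laws $\mathbb P$ and $\mathbb Q_s$ differ only in the design. Whiten it by $R$ and $\mathscr C$, and stack it into an $nN\times p$ matrix $Z$. Both laws are invariant under right rotations of $Z$, so they give $Z$ the same conditional law given $ZZ^\top$.

Under $\mathbb P$, the matrix $ZZ^\top$ is Wishart with $p$ degrees of freedom. Under $\mathbb Q_s$, it is Wishart with $p-1$ degrees of freedom plus an independent term $s^2gg^\top$, with $g$ standard Gaussian. This Wishart law has a density, and translation is continuous in $L_1$. Hence $\mathbb Q_s$ converges in total variation to a law $\mathbb Q$ with
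$$\mathbb E_{\mathbb Q}\varphi\le\alpha,\qquad d\mathbb P/d\mathbb Q\propto\det(ZZ^\top)^{1/2}.$$

By Bartlett's decomposition, the determinant under $\mathbb Q$ is a product of independent $\chi^2_l$ variables, $p-nN\le l\le p-1$. Put $m_l=\mathbb E\sqrt{\chi^2_l}$. Then $m_lm_{l+1}=l$ and $\sqrt{l-1}\le m_l\le\sqrt l$. Therefore
$$\mathbb E_{\mathbb Q}\Big(\frac{d\mathbb P}{d\mathbb Q}\Big)^2=\prod_{l=p-nN}^{p-1}\frac{l}{m_l^2}=\frac{m_p}{m_{p-nN}}\le\Big(\frac p{p-nN-1}\Big)^{1/2}.$$
Cauchy–Schwarz, applied to $\mathbb E_{\mathbb Q}\{\varphi\,(d\mathbb P/d\mathbb Q-1)\}$, completes the proof. ∎

#### B.5. Proof of Theorem 5

Normalize $V=1$. Choose a $\mathscr C$-orthonormal basis of $\mathbb B$ whose first elements span $\mathbb A$. A subscript 2 on a coefficient vector or basis matrix denotes its last $\nu$ components.

**Part 1: a reference calculation.** Suppose $\mathbf Y=Ua+e$, where the score matrix $U$ is standard Gaussian and independent of $(a,e)$. Suppose also that $n_2/n\to1$ and
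$$a=o_p(1),\qquad n\|a_2\|^2\to_p(1-\gamma)\lambda. \tag{10}$$
Since $\|\mathbf Y\|^2/n\to_p1$, we have $\|e\|^2/n\to_p1$. The vector $U^\top e/\|e\|$ is standard Gaussian and independent of $(a,e)$. Since $U^\top U/n\to_pI$, the least squares estimate satisfies $\sqrt n(\widehat a-a)=U^\top e/\|e\|+o_p(1)$. Hence
$$T_j+\nu=n\|\widehat a_2\|^2+o_p(1)\Rightarrow\chi^2_\nu((1-\gamma)\lambda).$$

If $\gamma=0$, Theorem 1 gives this representation with $\tau_j\to_p1$ and $n\omega_j\|\eta_j\|_{\mathscr C}^2\to_p0$. Thus (10) holds, and (i) follows in this case.

**Part 2: the case $\gamma>0$.** Use whitened time coordinates for the curves $\zeta_k$ and coefficients $b_k$ of B.1. Let $E$ be the orthonormal matrix representing the basis of $\mathbb B$.

By B.1 and (5), the first extra stage in Remark 1 has whitened condition number at most 4 with probability tending to one. The second has $N$ columns and order $n_0^2N$ rows. By (5), after an irrelevant rescaling,
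$$M:=\mathscr C^{-1/2}\widehat C\mathscr C^{-1/2}\quad\text{satisfies}\quad\|M-I\|=O_p(1/n_0).$$
The whitened version of (4) is $M^{-1}-E(E^\top ME)^{-1}E^\top$. Its kernel is the span of $ME$, and its nonzero eigenvalues are uniformly $1+o_p(1)$. Let $E^*$ be the Gram–Schmidt basis of $ME$. Then $\|E^*-E\|=O_p(1/n_0)$.

The vector $\delta$ uses only time coordinates orthogonal to $E^*$. On these, (7) holds with condition number $1+o_p(1)$ and with $K=n_2(N-\dim\mathbb B)$ rows. For an independent standard Gaussian vector $g$, the variable $g^\top(Z^\top Z)^{-1}g$ is a ratio of independent $\chi^2_{p-1}$ and $\chi^2_{K-p+2}$ variables. Thus, as in B.1,
$$\tau_j=1+\|\delta\|^2\to_p\frac1{1-\gamma},\qquad\|\Omega\|=O_p\Big(\frac1{nN}\Big),\qquad\Big\|\sum_{k\ge1}\delta_kb_k\Big\|^2=O_p\Big(\frac1{nN}\Big).$$

Let $\Xi$ be the $n_2\times N$ matrix of the curves $\tau_j^{-1/2}(\zeta_0-\sum_k\delta_k\zeta_k)$. Condition on the preliminary subjects, the errors, and all time coordinates orthogonal to $E^*$. This fixes $\delta$ and leaves the coordinates along $E^*$ iid standard Gaussian. Hence $\mathbf Y=U^*a+e$, where $U^*=\Xi E^*$ is standard Gaussian and independent of $(a,e)$, and
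$$a=\tau_j^{-1/2}E^{*\top}\Big(b_0-\sum_{k\ge1}\delta_kb_k\Big).$$
We have $n\|E_2^\top b_0\|^2\to\lambda$, $\sqrt n/n_0\to0$ and $N\to\infty$. So (10) holds, and Part 1 applies to the scores $U^*$.

The actual scores are proportional to $\Xi E$. For a unit vector $v$ determined by the preliminary subjects, let $Z_v$ be the $n_2\times(p-1)$ matrix of coordinates of $\zeta_1,\dots,\zeta_{p-1}$ along $v$. Given these curves and the preliminary subjects, the mean of $\|Z_v\delta\|^2$ is at most $\|\Omega\|\|Z_v\|_{\rm HS}^2=O_p(n)$. Thus $\|\Xi v\|=O_p(\sqrt n)$, and
$$\|\Xi E-U^*\|=O_p(\sqrt n/n_0).$$
Since $s_{\min}(U^*)/\sqrt n\to_p1$, the projections $H_{\mathbb A},H_{\mathbb B}$ for the two score matrices differ by $O_p(1/n_0)$. Their values at $\mathbf Y$ differ by $O_p(\sqrt n/n_0)=o_p(1)$. This proves (i).

**Part 3: the power bound.** We use a diffuse prior, as in the Hunt–Stein argument. Suppose first that $\gamma>0$. Let $\xi$ and $X_k$, $k\ne j$, be iid $N(0,\mathscr C)$, and put
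$$X_j=\sum_{k\ne j}\theta_kX_k+\xi,\qquad Y=\langle\xi,\beta\rangle+\varepsilon,\qquad V=1 .$$
This model satisfies Condition 1, with $\beta_j=\beta$ and $\omega_j=1$. Let $\beta$ have whitened coordinates $b=E_2h/\sqrt n$. Under the null, $h=0$. Under the alternative, $h$ is uniform on the sphere $\|h\|^2=\lambda$. In both cases draw $\theta\sim N(0,s^2I)$.

Stack the whitened data over all $n$ subjects, so that channel $j$ becomes $Z\theta+z_0$. Let $\Pi$ project onto the orthogonal complement of the columns of $Z$. For fixed $n$ and given $(\mathbf Y,Z,z_0)$, the laws of $Z\theta+(I-\Pi)z_0$ and $Z\theta$ merge in total variation as $s\to\infty$. Up to an arbitrarily small error, the data can therefore be simulated from $(\mathbf Y,Z,\Pi z_0)$ under both hypotheses.

Given $(\mathbf Y,Z,h)$, we have $z_0\sim N\{\mathbf Y\otimes b,\ I_n\otimes(I-bb^\top)\}$. Replacing this covariance by the identity costs $O(n\|b\|^4)=o(1)$ in Kullback–Leibler divergence. What remains is a Gaussian shift in $h$, with conditional information
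$$n^{-1}(\mathbf Y\otimes E_2)^\top\Pi(\mathbf Y\otimes E_2)\to_p(1-\gamma)I_\nu .$$
The limit holds because $\Pi$ is a uniformly random projection of rank $nN-p+1$, independent of $\mathbf Y$.

The mixture likelihood ratio $\mathcal L_n$ thus converges under the null to that for a standard Gaussian vector whose mean is uniform on the sphere of squared radius $(1-\gamma)\lambda$. For every $x>0$, the average power is at most
$$x\alpha+1-\mathbb E_0\min(\mathcal L_n,x)+o(1).$$
Pass to the limit and take $x$ to be the Neyman–Pearson critical value. The limiting ratio increases with the norm of the observation, so the bound is the power of the chi-square test.

If $\gamma=0$, take $\theta=0$ and use only the coordinates along $E_2$, with $\Pi=I$. ∎

#### B.6. Proof of Theorem 6

Except with probability $2Ne^{-cn}$, every empirical mean square used for scaling is within a factor 2 of its expectation. Scaling does not change $\theta_l$. We may therefore take $a_l=1$, after rescaling $R$ and replacing $\kappa$ by $4\kappa^2$.

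Put $z_l=R_{-j,-j}^{-1/2}x_{l,-j}$, with covariance $\Sigma_l$ between $I$ and $\kappa I$. Transform $\theta_l$ and $\vartheta_u$ accordingly, and write
$$x_{lj}/\sqrt{\omega_j}=\theta_l^\top z_l+\zeta_l,\qquad Y/\sqrt V=\sum_l(b_{0l}\zeta_l+b_l^\top z_l)+\varepsilon/\sqrt V .$$
Here $\zeta_l$ is independent of $z_l$, its variance $v_l$ lies in $[1,\kappa]$, and $\sum_l\|b_l\|^2\le1$. The approximation errors in Condition 4 now have norm at most $(nJ)^{-1/2}$.

Let $Z$ be the least squares design, with rows $(P_u(l)z_{il})_{u<J}$. The cosines satisfy
$$\sum_lP_u(l)P_{u'}(l)=N1_{\{u=u'\}},\qquad\sum_{u<J}P_u(l)^2\le2J .$$
For a unit vector $w$, the variable $\|Zw\|^2$ is therefore a weighted sum of independent $\chi^2_1$ variables. Its mean lies in $[n_1N,\kappa n_1N]$, and its weights are at most $2\kappa J$. By Bernstein's inequality, it deviates from its mean by more than $n_1N/4$ with probability at most $2e^{-cnN/J}$.

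Take a $1/4$-net of size at most $9^{Jp}$ and use $J^2p\le cnN$. This gives $Z^\top Z\succeq(n_1N/2)I$, except with probability $2e^{-cn}$.

The estimation error of $(\vartheta_u)$ has two parts. The first is centered Gaussian given $Z$, with covariance at most $CI/(nN)$. The second comes from the approximation errors. Their contribution to the response vector has squared norm at most $CnN/(nJ)$ except with probability $e^{-cn}$, so the second part has norm at most $C(nJ)^{-1/2}$.

Let $\delta_l$ be the resulting error in $\theta_l$, and put $\ell_l=\delta_l^\top\Sigma_lb_l$. The linear map from the Gaussian part to $(\ell_l)$ has squared Hilbert–Schmidt norm at most $2J\kappa^2$. The rest of each $\delta_l$ has norm at most $C/\sqrt n$. By (5), with probability at least $1-Ce^{-t}$,
$$\sum_l\ell_l^2\le C\frac{Jt}{nN}+\frac Cn\le\frac{Ct}n,\qquad\max_l\|\delta_l\|^2\le C\frac{J(Jp+t)}{nN}+\frac Cn\le C .$$

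Given the filter, the scores $\zeta_l-\delta_l^\top z_l$ are independent over $l$. Summing over the basis elements in $\mathbb B$ but not in $\mathbb A$,
$$\psi^2=\sum_lv_lb_{0l}^2,\qquad\widetilde\psi^2=\sum_l\frac{(v_lb_{0l}-\ell_l)^2}{v_l+\delta_l^\top\Sigma_l\delta_l}.$$
Hence (8) holds. The passage from (8) to (9) used only joint Gaussianity. Finally, $\Delta_j^2(\mathbb B_j)$ is zero if $m\ge N$, and is at most $Lm^{-2r}\le L\bar\rho^2$ otherwise. The three conclusions follow as in B.2. ∎
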